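# A Short Proof for Non-Linear Operators Commuting with Diffeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns non-linear operators on $L^p$ fields over a manifold that commute with its diffeomorphisms. Sergeant-Perthuis, Maier, Bruna and Oyallon showed that they are point-wise non-linearities on scalar fields, and multiples of the identity on vector fields. We obtain both results from one short argument: such an operator is local on all measurable sets, so it is determined by its values on constant fields, and translations force these values to be constant. The proof uses only flows of compactly supported vector fields and basic integration theory. It needs neither orientability nor a Lipschitz assumption, and it isolates an exceptional case in dimension one.

## 1 Introduction

A layer of a neural network over a manifold $\mathcal M$ is an operator $M$ that turns one field into another. It respects a symmetry of $\mathcal M$ when transforming the input has the same effect as transforming the output. In Geometric Deep Learning [4], linear layers designed for one symmetry group alternate with non-linearities that should suit every group. One is thus led to ask which operators commute with all diffeomorphisms.

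Sergeant-Perthuis, Maier, Bruna and Oyallon [1] gave the answer: $Mf=\rho\circ f$ for scalar fields, and $Mf=\lambda f$ for vector fields. Their proof goes through twelve lemmata, a corollary and a proposition. It relies on strongly convex neighborhoods, the flowbox theorem, Palais' extension theorem, transitivity of the diffeomorphism group and Vitali coverings.

We give a proof that uses none of these tools. It has three steps, of which the first two are identical for scalar and vector fields.

1. If two inputs agree on a measurable set, so do their outputs.
2. Hence $M$ can be applied to a field equal to a constant $c$ throughout a chart. The result is translation invariant, so it is a constant $\rho(c)$. Applying step 1 to level sets gives $Mf=\rho\circ f$.
3. For vector fields, $\rho$ commutes with every matrix exponential, and linear algebra finishes the proof.

Sec. 2 discusses earlier work and fixes notation. Sec. 3 states the theorems and derives them from four short lemmata, two of which are proved in the Appendix. Sec. 4 compares the argument with that of [1].

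## 2 Problem Setup

### 2.1 Related work and motivation

**Euclidean domains.** Bruna and Mallat [2, Sec. 2.2] state that, under a regularity condition, an operator on $L^2(\mathbb R^2)$ commuting with deformations is point-wise. See also Bruna's thesis [3].

**Manifolds.** The closest work is [1], which contains the only earlier proof we know on general manifolds. We keep its broad plan of localizing, studying constant fields and concluding by density. We also borrow two of its ideas: shrinking part of the input until it disappears in $L^p$, and testing a vector against a matrix that fixes it. No result of [1] is assumed.

**Local and natural operators.** Locality for pairs of inputs, and its use on simple functions, are classical in the theory of superposition operators [5]. Reducing a problem to a $GL_d$-equivariant map by means of translations is standard for natural operators on smooth fields [6], where locality is part of the definition. A recent instance for linear differential operators on vector fields is [7, App. A.13]. Our observation is that these two devices replace all the geometry in [1].

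**Other settings.** Functionals commuting with reparametrizations of one real variable are studied in [8]. Polynomial differential operators commuting with the isometries of constant curvature spaces are classified in [9].

### 2.2 Notations

Let $\mathcal M$ be a connected, second-countable Riemannian manifold without boundary, of dimension $d\ge1$. Let $\omega$ be a measure with smooth positive density in local coordinates, for instance the measure of a volume form. Fix $1\le p<\infty$. The space $E$ of fields, the space $V$ of values and the action of $\phi\in\mathrm{Diff}(\mathcal M)$ are as follows.

| | $E$ | $V$ | $L_\phi f(x)$ |
|---|---|---|---|
| Scalar case | $L^p_\omega(\mathcal M,\mathbb R)$ | $\mathbb R$ | $f(\phi(x))$ |
| Vector case | $L^p_\omega(\mathcal M,T\mathcal M)$ | $\mathbb R^d$ | $d\phi(x)^{-1}f(\phi(x))$ |

Equalities between fields hold almost everywhere, and $1_A$ is the indicator of $A$.

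Let $\mathrm{Diff}_c(\mathcal M)$ be the group of compactly supported diffeomorphisms. For $\phi$ in this group, the differential and the Jacobian of $\phi^{-1}$ are bounded, so $L_\phi$ is bounded on $E$ by a change of variables. A general $L_\phi$ need not preserve $E$. We say that $M:E\to E$ *commutes with* $\phi$ if
$$ML_\phi f=L_\phi Mf\qquad\text{whenever } f\in E\text{ and }L_\phi f\in E.$$
For bounded $L_\phi$, this means $ML_\phi=L_\phi M$. Throughout, $G$ is any set such that
$$\mathrm{Diff}_c(\mathcal M)\subset G\subset \mathrm{Diff}(\mathcal M).$$
This covers both the full group and the set of $\phi$ with $L_\phi$ bounded, to which [1] restricts by convention.

A *chart* is an open set $U\subset\mathcal M$ identified with the whole of $\mathbb R^d$ by a diffeomorphism. Every open subset of $\mathcal M$ is a countable union of charts. In a chart, fields are read as maps $\mathbb R^d\to V$. A *ball* is an open Euclidean ball centered at the origin of a chart. Its closure is compact, so for fields vanishing outside a fixed ball, the norms of $E$ and $L^p(\mathbb R^d,V)$ are equivalent.

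If $d=1$, then $\mathcal M$ is diffeomorphic to a line or a circle. It is therefore orientable and has an orientation-reversing diffeomorphism. We fix an orientation, and write $\operatorname{abs}(f)$ for the vector field that reads $|f|$ in every positively oriented chart.

## 3 Main theorems

### 3.1 Theorem statements

**Theorem 1 (Scalar case).** *A continuous operator $M:L^p_\omega(\mathcal M,\mathbb R)\to L^p_\omega(\mathcal M,\mathbb R)$ commutes with every $\phi\in G$ if and only if there is a continuous $\rho:\mathbb R\to\mathbb R$ such that*
$$Mf=\rho\circ f\qquad\text{for all }f.$$
*If $M$ is moreover $K$-Lipschitz, so is $\rho$. If $\omega(\mathcal M)=\infty$, then $\rho(0)=0$.*

**Theorem 2 (Vector case).** *Let $M:L^p_\omega(\mathcal M,T\mathcal M)\to L^p_\omega(\mathcal M,T\mathcal M)$ be continuous.*

*(a) Suppose that $d\ge2$, or that $d=1$ and some element of $G$ reverses orientation. This holds in every dimension for $G=\mathrm{Diff}(\mathcal M)$. Then $M$ commutes with every $\phi\in G$ if and only if there is $\lambda\in\mathbb R$ such that*
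$$Mf=\lambda f\qquad\text{for all }f.$$

*(b) In the remaining case, $M$ commutes with every $\phi\in G$ if and only if there are $\lambda,\mu\in\mathbb R$ such that $Mf=\lambda f+\mu\operatorname{abs}(f)$ for all $f$.*

**Remark 1.** Theorems 1 and 2(a) give the two main theorems of [1]. There, $\mathcal M$ is also assumed orientable, and $M$ is assumed Lipschitz in the scalar case.

**Remark 2.** Case (b) does occur if one only considers bounded $L_\phi$. Take $\mathcal M=(0,\infty)$ with its Euclidean metric and measure. With $\psi=\phi^{-1}$,
$$\|L_\phi f\|^p=\int_0^\infty|\psi'(y)|^{p+1}|f(y)|^p\,dy,$$
so $L_\phi$ is bounded exactly when $\psi'$ is. A decreasing $\psi$ tends to $+\infty$ at $0$, so its derivative is unbounded. Hence $f\mapsto\operatorname{abs}(f)$ commutes with every bounded $L_\phi$. Under that convention, Theorem 2 of [1] therefore needs the condition in (a) when $d=1$.

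**Remark 3.** If $\mathcal M$ has a boundary, apply the theorems to its interior, with $G$ acting by restriction. The boundary is a null set, and compactly supported diffeomorphisms of the interior extend by the identity. The only change is that a half-closed interval always falls under case (b).

### 3.2 Proof outline

In Lemmata 2 and 3, $M:E\to E$ is continuous and commutes with $\mathrm{Diff}_c(\mathcal M)$, in either the scalar or the vector case. One construction supplies all the compactly supported diffeomorphisms that we need.

**Lemma 1 (Cut-off).** *Let $B$ be a ball in a chart $U$. Let $\alpha$ be a translation $x\mapsto x+b$, or a map $x\mapsto e^Xx$ with $X$ a real $d\times d$ matrix. Then some diffeomorphism of $\mathcal M$, compactly supported in $U$, equals $\alpha$ on $B$.*

*Proof.* The map $\alpha$ is the time-one flow of the vector field $\xi(x)=b$ or $\xi(x)=Xx$. During the times $[0,1]$, the trajectories starting in $B$ stay in a bounded set. Choose $\chi\in C_c^\infty(U)$ equal to $1$ on this set, and take the time-one flow of $\chi\xi$, extended by zero to $\mathcal M$. $\square$

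Dilations give the first step of the proof. We state it for a pair of fields, so that an input can be modified one chart at a time, however the charts overlap.

**Lemma 2 (Locality).** *If $f,\tilde f\in E$ agree on a measurable set $A$, then $Mf=M\tilde f$ on $A$.*

Translations give the second step.

**Lemma 3 (Point-wise form in a chart).** *For every chart $U$, there is a continuous $\rho_U:V\to V$ such that $Mf=\rho_U\circ f$ on $U$, for all $f\in E$.*

These two lemmata are proved in Appendix A. The third step is only needed for vector fields.

**Lemma 4 (Equivariant maps).** *Let $\rho:\mathbb R^d\to\mathbb R^d$ satisfy $\rho(e^Xc)=e^X\rho(c)$ for all matrices $X$ and vectors $c$. If $d\ge2$, then $\rho(c)=\lambda c$ for a constant $\lambda$. If $d=1$, then $\rho(c)=\lambda c+\mu|c|$ for constants $\lambda,\mu$.*

*Proof.* Taking $X=I$ and $c=0$ gives $\rho(0)=0$. If $d=1$, the hypothesis says that $\rho(tc)=t\rho(c)$ for $t>0$, which gives the claim.

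Let $d\ge2$. Fix a unit vector $v$, and let $P$ be the orthogonal projection onto $v^\perp$. The vectors fixed by $e^P$ are exactly the multiples of $v$. Since $e^P\rho(v)=\rho(e^Pv)=\rho(v)$, we get $\rho(v)=\lambda v$ for some $\lambda$. Every $c\ne0$ equals $e^Xv$ with $X=(\log|c|)I+S$, where $S$ generates a rotation in a plane containing $v$ and $c$. Thus $\rho(c)=e^X\rho(v)=\lambda c$. $\square$

### 3.3 Conclusion of the proofs (scalar and vector case)

*Proof of Theorem 1.* Suppose that $M$ commutes with $G$. If two charts $U,U'$ meet, apply Lemma 3 to a field equal to $c$ on a small open subset of $U\cap U'$. This gives $\rho_U(c)=\rho_{U'}(c)$ for every $c$. As $\mathcal M$ is connected, all the $\rho_U$ are one function $\rho$. Countably many charts cover $\mathcal M$, so $Mf=\rho\circ f$.

If $M$ is $K$-Lipschitz, then so is $\rho$, because for any ball $B$,
$$|\rho(c)-\rho(c')|\,\omega(B)^{1/p}\le\|M(c1_B)-M(c'1_B)\|\le K|c-c'|\,\omega(B)^{1/p}.$$
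The field $M(0)\in E$ is the constant $\rho(0)$, which must vanish if $\omega(\mathcal M)=\infty$. The converse is the identity $\rho\circ(f\circ\phi)=(\rho\circ f)\circ\phi$. $\square$

*Proof of Theorem 2.* Suppose that $M$ commutes with $G$, and fix a ball $B$ in a chart $U$. Given $X$ and $c$, use Lemma 1 to choose $\phi$ equal to $x\mapsto e^{-X}x$ on $B$, and let $f=c1_{\phi(B)}$. On $B$ we have $L_\phi f=e^Xc$, so Lemma 3 gives
$$\rho_U(e^Xc)=ML_\phi f=L_\phi Mf=e^X\rho_U(c)\qquad\text{on }B.$$
Thus Lemma 4 applies to $\rho_U$.

If $d\ge2$, we obtain $Mf=\lambda_Uf$ on $U$ for all $f$. The constants $\lambda_U$ agree on overlapping charts, so $Mf=\lambda f$ by connectedness. Conversely, this operator commutes with every $\phi$, since $L_\phi$ is linear.

If $d=1$, the same argument in positively oriented charts gives $Mf=\lambda f+\mu\operatorname{abs}(f)$. Now
$$\operatorname{abs}(L_\phi f)=\pm L_\phi\operatorname{abs}(f),$$
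with sign $+$ if $\phi$ preserves orientation and $-$ otherwise. An operator of this form therefore commutes with every orientation-preserving $\phi$. It commutes with an orientation-reversing $\phi$ exactly when $\mu=0$, as one sees by testing on a non-zero continuous field with compact support. This proves (a) and (b). $\square$

## 4 Remarks and conclusion

Both characterizations come from the same two facts: a continuous operator commuting with diffeomorphisms is local, and a translation-invariant field is constant. The table shows how each tool of [1] is avoided.

| Step | In [1] | Here |
|---|---|---|
| Reduction to $M(0)=0$ | Transitivity of $\mathrm{Diff}(\mathcal M)$ | Not needed |
| Locality | Contraction, with an induction on unions of strongly convex sets | Contraction, one chart at a time |
| Constant scalar fields | Transitivity inside a convex set | Translations |
| Constant vector fields | Flowbox theorem, Palais' extension theorem, reflections, perturbation of the zeros | The same translations, then Lemma 4 |
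| General fields | Additivity on disjoint sets, Vitali covering, inclusion–exclusion | Locality on level sets |

**On smaller groups.** Locality rests on the possibility of shrinking volumes. If $\omega(\mathcal M)<\infty$, replacing a scalar field by its mean commutes with all volume-preserving diffeomorphisms, and this operator is not local.

**On the case $p=\infty$.** Shrinking the support of a scalar field does not reduce its $L^\infty$ norm. Lemma 2 then fails, as shown by the example $Mf\equiv\|f\|_\infty$ from [1].

## A Technical Lemmata

### A.1 Locality (scalar and vector case)

*Proof of Lemma 2.*

**Step 1: $A$ is the complement of a chart $U$.** It suffices to show that $1_AMf=1_AM(1_Af)$ for all $f\in E$. Both sides are continuous in $f$, and $1_{A\cup B}f\to f$ as the ball $B$ grows to $U$. We may therefore assume that $f=1_Af+h$, where $h$ vanishes outside a ball $B$.

By Lemma 1, for each $n\ge1$ there is $\phi_n$, compactly supported in $U$, with $\phi_n(x)=nx$ on $B$. It is injective and maps $B/n$ onto $B$, so $L_{\phi_n}h$ vanishes outside $B/n$. On $B/n$, this field equals $h(nx)$ in the scalar case and $n^{-1}h(nx)$ in the vector case. In both cases $\|L_{\phi_n}h\|=O(n^{-d/p})$. Since $\phi_n$ is the identity near $A$,
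$$1_AMf=1_AL_{\phi_n}Mf=1_AM(1_Af+L_{\phi_n}h)\longrightarrow 1_AM(1_Af).$$

**Step 2: $A$ is closed.** We may assume $A\neq\mathcal M$, and write $\mathcal M\setminus A$ as a union of charts $U_1,U_2,\dots$ Let $f_0=f$, and let $f_n$ equal $\tilde f$ on $U_1\cup\dots\cup U_n$ and $f$ elsewhere. Then $f_n=f_{n-1}$ outside $U_n$. By Step 1, $Mf_n=Mf_{n-1}$ outside $U_n$, and in particular on $A$. By dominated convergence $f_n\to\tilde f$ in $E$, so
$$1_AMf=1_AMf_n\longrightarrow1_AM\tilde f.$$

**Step 3: $A$ is measurable.** Up to a null set, $A$ is a countable union of closed subsets. Apply Step 2 to each of them. $\square$

### A.2 Point-wise form (scalar and vector case)

*Proof of Lemma 3.*

**Step 1: the image of a constant is constant.** Fix $c\in V$. By Lemma 2, the restrictions $M(c1_B)|_B$ are compatible as the ball $B$ grows to $U$. They define a locally integrable map $F:\mathbb R^d\to V$. By Lemma 2 again, every $f\in E$ satisfies
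$$Mf=F\qquad\text{on }\{x\in U: f(x)=c\}.\tag{1}$$

Given $b\in\mathbb R^d$ and a ball $B$, use Lemma 1 to choose $\phi$ with $\phi(x)=x+b$ on $B$, and let $f=c1_{B+b}$. Then $L_\phi f=c$ on $B$. Applying (1) to $L_\phi f$ and to $f$ gives
$$F(x)=ML_\phi f(x)=L_\phi Mf(x)=F(x+b)\qquad\text{for almost every }x\in B.$$
So $F$ is invariant under every translation. Its mollifications are therefore constant, and they converge to $F$ in $L^1_{\mathrm{loc}}$. Hence $F$ is a constant, which we call $\rho_U(c)$. The map $\rho_U$ is continuous, because $\rho_U(c)1_B=1_BM(c1_B)$ and $M$ is continuous.

**Step 2: general fields.** By (1), $Mf=\rho_U\circ f$ on $U$ whenever $f$ takes finitely many values in the chart $U$. Such fields are dense in $E$: set $f$ to zero on $U\setminus B$ for a large ball $B$, and approximate it on $B$ by simple functions.

Given any $f\in E$, choose such fields $f_n\to f$. Then $Mf_n\to Mf$ in $E$, and along a subsequence both convergences hold almost everywhere. Since $\rho_U$ is continuous,
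$$Mf=\lim_n\rho_U\circ f_n=\rho_U\circ f\qquad\text{on }U.\qquad\square$$
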